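# Mergeable node embeddings might as well be neighbor samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing-based node embeddings such as QUINT, Bloom filters and MinHash are *mergeable*: embeddings of overlapping pieces of a neighborhood combine into an embedding of the whole. We prove a structure theorem for every embedding with this feature. The merge operation may be any randomized map on $d$-bit strings. We construct a polynomial-length merge schedule on which its output can be reproduced by finding only $O(d\log^2 n)$ neighbors, in $O(\log^2 n)$ rounds of sampling. Hence polylogarithmically many rounds of QUINT simulate every mergeable embedding, with polylogarithmic overhead in size. For every label-invariant question about a bounded number of neighborhoods, a single bottom-$k$ MinHash is optimal up to such a factor. Among history-independent embeddings, the same holds for every label-invariant question about the whole network. As an application, we determine up to logarithmic factors the bits per node needed to detect disjoint paths and subgraphs.

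## 1 Introduction

Learning on a large network usually begins by replacing each node with a short string, and hashing is the cheapest way to do so. QUINT, due to Bera, Pratap, Verma, Sen and Chakraborty [1], hashes the neighbors of a node into $d$ bins and records which bins are occupied. Bloom filters [2] and MinHash [3], [4] are used similarly. All three can be computed on separate machines and then merged, even when the pieces overlap or a partial result is delivered twice.

Bera et al. point to merging as an advantage of their method, and ask which structural features of a network can be estimated from its output. Behind this lies a question about the whole approach. Could a cleverer mergeable embedding of the same size retain much more?

There are many candidates. A merge operation need not be associative, commutative or idempotent. It may toss coins, keep counters, or collect a little information about every neighbor. We show that, if it tolerates overlaps, it is essentially no better than sampling neighbors.

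**Major contributions:**

**(i) A normal form.** Every $d$-bit mergeable embedding can be simulated by $O(\log^2 n)$ rounds of sampling that find $O(d\log^2 n)$ neighbors per node (Theorem 2). Nothing is assumed about the task or the merge operation. This is a counterpart, for set union, of the theorem that turnstile streaming algorithms can be replaced by linear sketches [5].

**(ii) Universality of QUINT.** Each round can be carried out by QUINT on a subset of the nodes, using $d\operatorname{polylog} n$ bits in total (Corollary 3). In this generality, one round is not enough.

**(iii) Universality of MinHash.** Suppose the task does not depend on the names of the nodes. If it concerns a bounded number of neighborhoods, one bottom-$k$ sample with $k=O(d\log^2 n)$ replaces any mergeable embedding (Theorem 5). If the embedding is history-independent, $k=O(d\log(nd))$ suffices even for tasks involving all nodes (Theorem 6).

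**(iv) Tight bounds for higher-order structure.** In networks of maximum degree $\psi$, detecting $T$ disjoint paths of length $\ell$ between two nodes takes $\widetilde\Theta(\psi/T^{1/\lceil \ell/2\rceil})$ bits per node. For $T$ disjoint copies of a connected pattern of minimum degree at least two, $\lceil \ell/2\rceil$ is replaced by its vertex cover number (Theorem 8).

**Organisation:** Section 2 defines the model and Section 3 reviews earlier work. Section 4 gives the construction, which Section 5 analyses and applies. Section 6 lists open questions.

## 2 Problem statement and background

Let $G$ be an undirected network on $V=\{1,\dots,n\}$, with adjacency matrix $A$, neighborhoods $N(v)$, and degrees at most $\psi$, where $2\le\psi\le n$. Logarithms are binary, $\|P-Q\|$ is total variation distance, and $0<\delta<1/2$.

**Mergeable embeddings:** A $d$-bit mergeable embedding, $d\ge1$, has a random seed $\omega$ shared by all nodes. Each node $v$ has three procedures that return *states* in $\{0,1\}^d$:
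$$\mathsf{Empty}(),\qquad \mathsf{Single}(x)\ \ (x\in V),\qquad \mathsf{Merge}(\sigma,\sigma').$$
They may depend arbitrarily on $\omega$ and $v$, and every call may use fresh coins.

A *schedule* is a sequence of calls in which each argument of $\mathsf{Merge}$ is the result of an earlier call. Results may be reused. The three kinds of call represent $\emptyset$, $\{x\}$, and the union of the sets represented by the arguments. A schedule is *for $S$* if its last call represents $S$.

A *task* specifies the acceptable answers for each input. An embedding *solves it with error $\varepsilon$* if a decoder, given $\omega$ and the final states, answers acceptably with probability at least $1-\varepsilon$. This must hold for every input and every choice of one schedule per neighborhood, fixed before the seed and coins are drawn. Our proofs use only schedules of polynomial length and polylogarithmic depth. We do not charge for the seed or for computation.

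An embedding is *history-independent* if for each seed there is a map $f:2^V\to\{0,1\}^d$, common to all nodes, such that every schedule for $S$ returns $f(S)$. Two examples are the following.

- QUINT draws a random map $\varphi:V\to\{1,\dots,d\}$ and stores the indicator vector of $\varphi(S)$.
- *Bottom-$k$ MinHash* draws a uniform ordering $y_1,\dots,y_n$ of $V$ and stores the first $k$ elements of $S$, or all of $S$ if $|S|<k$. It uses $O(k\log n)$ bits.

A task is *label-invariant* if permuting the names in the input permutes the acceptable answers accordingly. Numerical answers are left unchanged.

**Probers:** A *prober* is a randomized algorithm with access to an unknown set $S\subseteq V$. In each *round* it chooses a set $P$ and learns $S\cap P$. The elements of $S$ found in this way are its *hits*. A prober with *budget* $K$ aborts, returning a fixed state, as soon as it has more than $K$ distinct hits. We may also view it as probing elements one at a time, never repeating one.

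**Tail bounds:** If $X$ is hypergeometric with mean $\mu$, the Chernoff bounds apply [6] and give
$$\Pr[X\le\mu/4]\le e^{-\mu/4},\qquad \Pr[X\ge k]\le(e/4)^k\quad\text{for }k\ge4\mu. \tag{1}$$

## 3 Related Work

Earlier work falls into three groups.

The first concerns particular sketches and tasks. Mergeable summaries were formalized in [7], and duplicate-insensitive ones in [8]. Estimators from hashed neighborhoods appear in [1], [9]. Pagh, Stöckel and Woodruff [10] showed that variants of MinHash are nearly optimal for estimating intersection sizes, even among summaries that cannot be merged. Theorem 5 assumes mergeability and covers all similarity measures.

The second gives normal forms. Li, Nguyen and Woodruff [5] and Hosseini, Lovett and Yaroslavtsev [11] reduce streaming algorithms to linear sketches. They rely on updates that can be cancelled, which union does not allow.

The closest work is that of Cohen, Nelson, Sarlós, Singhal and Stemmer [12]. To attack cardinality sketches, they show that history-independent maps and linear maps have small *determining pools*: after a random base set is added, only a few keys affect the sketch. Our filter is inspired by their base set, but must work without either algebraic assumption and without changing the represented set. Claim 7 below is their counting argument, a form of the sampling lemma of [13]. Theorem 6 turns it into a single sample that serves all nodes and all degrees.

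The third concerns graph sketches. Linear sketches decide connectivity with $O(\log^3 n)$ bits per node [14]. That method needs both endpoints to count an edge equally often, so it does not tolerate arbitrary schedules. Assadi, Chakrabarty and Khanna [15] study connectivity from OR queries. Kallaugher, Kapralov and Price [16] relate the *total* size of a linear sketch for subgraph counting to the *fractional* vertex cover number. Our parity gadgets are in the spirit of theirs.

Lemma 1 combines two familiar tools: superadditivity of information, as used in [17], and hiding one sample among many, as in privacy amplification by shuffling [18].

## 4 Sampling normal form

On an ordinary schedule, a state may depend slightly on every neighbor, and then no small sample determines it. We design a schedule that erases this weak dependence. The embedding must still be correct on that schedule.

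**Filters:** To *fold* a list of states, arrange it in uniformly random order and merge it along a fixed balanced binary tree. The empty list folds to $\mathsf{Empty}()$.

Let $Y=(Y_1,\dots,Y_b)$ be a list of states. A *decoy* is the fold of a uniformly random sublist of $Y$. A *carrier* of a state $z$ is the fold of $z$ together with a uniformly random sublist of $Y$. To *filter $z$ through $Y$*, independently make one carrier of $z$ and $b^2-1$ decoys, and fold these $b^2$ states.

Let $\Phi_Y(z)$ be the law of the result, and let $D_Y$ be the law of the fold of $b^2$ independent decoys. The filtered state represents every element that $z$ did, whereas $D_Y$ does not depend on $z$.

**The schedule:** Put
$$t=\lceil\log(3\psi/\delta)\rceil,\qquad L=\lceil\log\psi\rceil+1,\qquad R=(L+1)t,\qquad K=71dR.$$
For each *scale* $s=0,\dots,L$, create $t$ *blocks* of $2^s\lceil n/\psi\rceil$ *slots* each. Let $b_1\le\dots\le b_R$ be the block sizes. Note that $2n\le b_R\le8n$.

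> **Algorithm 1: the random schedule $\Sigma(S)$**
>
> 1. Give every slot an independent uniform label $x\in\{1,\dots,2n\}$. Its initial state is $\mathsf{Single}(x)$ if $x\in S$, and $\mathsf{Empty}()$ otherwise.
> 2. For $j=1,\dots,R$, filter the state of each slot of block $j$ through $Y^{(1)},\dots,Y^{(j-1)}$ in turn, always with fresh randomness. Let $Y^{(j)}$ list the resulting *final states* of the block.
> 3. Fold all final states.
> 4. If some elements of $S$ never occurred as labels, fold their $\mathsf{Single}$ states and merge the result in.

This is a schedule for $S$, and its distribution does not depend on the embedding. The labels above $n$ ensure that empty states are common.

**The prober:** Fix the three procedures. Given $Y^{(1)},\dots,Y^{(j)}$, let $\nu_j^x$ be the law of $\mathsf{Single}(x)$ after filtering through these lists. Define $\nu_j^\emptyset$ likewise from $\mathsf{Empty}()$. These laws can be computed from the lists without knowing $S$.

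> **Algorithm 2: the prober**
>
> 1. For $j=1,\dots,R$:
>    - Draw a label $x$ for each slot of block $j$. If $x>n$, draw $\sigma'\sim\nu_{j-1}^\emptyset$. Otherwise draw $\sigma\sim\nu_{j-1}^x$ and $\sigma'\sim\nu_{j-1}^\emptyset$, coupled so that $\Pr[\sigma\ne\sigma']=\|\nu_{j-1}^x-\nu_{j-1}^\emptyset\|$. Treat slots independently.
>    - Probe the labels $x\le n$ of the slots with $\sigma\ne\sigma'$.
>    - Form $Y^{(j)}$ by taking $\sigma$ in each slot whose label was a hit, and $\sigma'$ in the others.
> 2. Fold all final states.

## 5 Analysing mergeable embeddings

### 5.1 Schedule length and number of hits

There are $O(nt)$ slots. Each passes through at most $R$ filters, and a filter takes $O(n^3)$ calls. So $\Sigma(S)$ has length $O(n^4tR)$ and depth $O(R\log(nt))$.

We first show that a filter nearly erases a state drawn from the same distribution as its list.

**Lemma 1.** *If $Z,Y_1,\dots,Y_b$ are independent, identically distributed states, then*
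$$\mathbb E\,\|\Phi_Y(Z)-D_Y\|\le 12d/b.$$

*Proof.* Write $Y_0=Z$ and fix $Y_0,\dots,Y_b$. Let $\xi$ be uniform in $\{0,1\}^{b+1}$, and let $F$ be the fold of the $Y_i$ with $\xi_i=1$. Let $P_i^0$ and $P_i^1$ be the laws of $F$ given $\xi_i=0$ and $\xi_i=1$. Define
$$E_i=\{\sigma:P_i^1(\sigma)>3P_i^0(\sigma)\}.$$
When $F\in E_i$, the posterior probability of $\xi_i=1$ exceeds $3/4$. With $H_2$ the binary entropy,
$$I(F;\xi_i)\ge\Pr[F\in E_i]\,\bigl(1-H_2(3/4)\bigr)\ge P_i^1(E_i)/11.$$
The $\xi_i$ are independent, so $\sum_iI(F;\xi_i)\le I(F;\xi)\le d$. Hence $\sum_iP_i^1(E_i)\le11d$. Folding is symmetric and the $Y_i$ are exchangeable, so averaging over them gives
$$\mathbb E\,P_0^1(E_0)\le 11d/(b+1). \tag{2}$$

Fix the states again and drop the subscript $0$. Decoys have law $P^0$ and the carrier has law $P^1$. Let $g=P^1/P^0$, with $g=0$ on $E$ and wherever $P^0=0$. Then $0\le g\le3$, and the mean of $g$ under $P^0$ is $\theta=1-P^1(E)$.

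Put $m=b^2$ and $\Pi_0=(P^0)^{\otimes m}$. Let $\Pi$ be the law of one carrier and $m-1$ decoys in random order. Pointwise,
$$\Pi\ge\bar g\,\Pi_0,\qquad\text{where }\ \bar g(\sigma_1,\dots,\sigma_m)=\frac1m\sum_a g(\sigma_a).$$
Under $\Pi_0$, the variable $\bar g$ has mean $\theta$ and standard deviation at most $3/(2b)$. Merging cannot increase total variation distance, so
$$\|\Phi_Y(Z)-D_Y\|\le\|\Pi-\Pi_0\|\le\mathbb E_{\Pi_0}(1-\bar g)_+\le(1-\theta)+\tfrac12\mathbb E_{\Pi_0}|\bar g-\theta|\le P^1(E)+\frac{3}{4b}.$$
Together with (2), this proves the lemma. ∎

We can now prove the main result.

**Theorem 2.** *Fix any three procedures on $d$-bit states. Run Algorithm 2 with budget $K=O(d\log\psi\log(\psi/\delta))$. It uses $R=O(\log\psi\log(\psi/\delta))$ rounds. For every $S$ with $|S|\le\psi$, its output is within total variation distance $\delta$ of the output of the procedures on $\Sigma(S)$.*

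*Proof.* For now, ignore the budget and Step 4 of Algorithm 1. Let $\alpha=|S|/(2n)\le1/2$.

In Algorithm 2, a slot ends with $\sigma$ whenever its label lies in $S$, because an unprobed slot with such a label has $\sigma=\sigma'$. Every other slot ends with $\sigma'$. So in both algorithms, conditionally on the earlier blocks, the entries of $Y^{(j)}$ are independent with law
$$\mu_{j-1}=\frac1{2n}\sum_{x\in S}\nu_{j-1}^x+(1-\alpha)\,\nu_{j-1}^\emptyset.$$
The two outputs therefore have the same law.

To count hits, define
$$\Delta_j=\frac1{2n}\sum_{x\in S}\|\nu_j^x-\nu_j^\emptyset\|.$$
Let $X_j$ count the slots of block $j$ with label in $S$ and $\sigma\ne\sigma'$. There are at most $\sum_jX_j$ hits. Given the past, $X_j$ is binomial with parameters $b_j$ and $\Delta_{j-1}$.

We have $\Delta_0\le\psi/(2n)$. Also $\Delta_j\le\Delta_{j-1}$, since the same filter is applied to both laws in each term. Write $Y=Y^{(j)}$. The triangle inequality, the bound $\alpha\le1-\alpha$, and convexity give
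$$\Delta_j\le\frac1{2n}\sum_{x\in S}\|\nu_j^x-D_Y\|+(1-\alpha)\|\nu_j^\emptyset-D_Y\|\le\mathbb E_{Z\sim\mu_{j-1}}\|\Phi_Y(Z)-D_Y\|.$$
By Lemma 1, the expectation of $\Delta_j$ given the past is at most $12d/b_j$. Thus $\Delta_j\le24d/b_j$ with conditional probability at least $1/2$.

Each scale has $t$ blocks. Except with probability $L2^{-t}$, this inequality therefore holds for some block in each of the scales $0,\dots,L-1$. Monotonicity then gives
$$b_j\Delta_{j-1}\le48d \tag{3}$$
for all blocks of positive scale. At scale $0$, (3) holds because $b_1\Delta_0\le1$.

Let $X$ be the sum of $X_j$ over the rounds satisfying (3). Whether a round satisfies (3) is determined by the past, and in such a round
$$\mathbb E[2^{X_j}\mid\text{past}]=(1+\Delta_{j-1})^{b_j}\le e^{48d}\le2^{70d}.$$
Hence $\mathbb E\,2^X\le2^{70dR}$, and $\Pr[X>K]\le2^{-dR}\le2^{-t}$. The budget is exceeded with probability at most $(L+1)2^{-t}$.

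Finally, there are at least $2nt$ slots, so Step 4 is needed with probability at most $\psi e^{-t}$. Since $L+1\le2\psi$, the total error is at most $3\psi2^{-t}\le\delta$. ∎

Give different nodes independent schedules. For a fixed seed their states are independent, so replacing $r$ of them by independent probers raises the error of any decoder by at most $r\delta$. Taking $\delta=1/\operatorname{poly}(n)$ handles the whole network.

**Corollary 3.** *With additional error $\delta$, the prober can be implemented by $R$ rounds of QUINT embeddings of sets $S\cap P$. Their total size is $d\operatorname{polylog}(n/\delta)$ bits.*

*Proof.* To probe $P$, take $\lceil\log(nR/\delta)\rceil$ independent QUINT embeddings of $S\cap P$, each of dimension $2K$. Declare $x\in P$ a hit if its bin is occupied in all of them. Every true hit is declared, so the prober correctly aborts if $|S\cap P|>K$. Otherwise each non-member is declared with probability at most $\delta/(nR)$. Take a union bound. ∎

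One round cannot suffice in general. A spanning forest is a mergeable summary, of $O(m\log m)$ bits, of a set of edges on $m$ vertices. Finding one with non-adaptive randomized OR queries requires $\widetilde\Omega(m^2)$ queries [15, Result 4], and every bit of QUINT is an OR query. The next two subsections remove the adaptivity by using label-invariance.

### 5.2 Estimating similarities of neighborhoods

On a random set, a prober with few hits also makes few probes.

**Lemma 4.** *Let $S$ be a uniformly random $a$-subset of $U\subseteq V$, where $a\ge1$. A prober on $U$ with budget $K$ and independent coins probes more than $\lceil4Kn/a\rceil$ elements with probability at most $e^{-K}\le\delta$.*

*Proof.* Let $q=\lceil4Kn/a\rceil$. We may assume $q<|U|$. If the prober stops early, continue it arbitrarily to $q$ probes. The number of hits among the first $q$ probes is hypergeometric with mean at least $4K$. A further probe is possible only if this number is at most $K$. Apply (1). ∎

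Consider a task whose input is an arbitrary tuple $S_1,\dots,S_r\subseteq V$ of sets of size at most $\psi$, embedded by the procedures of $r$ fixed nodes. Label-invariant examples include estimating the number of common neighbors, Jaccard or cosine similarity, and any other function of the cell sizes of the Venn diagram.

**Theorem 5.** *If a $d$-bit mergeable embedding solves a label-invariant task on $r$ sets with error $\varepsilon$, then bottom-$k$ MinHash solves it with error $\varepsilon+3r\delta$, where*
$$k=20rK=O\bigl(rd\log\psi\log(\psi/\delta)\bigr).$$

*Proof.* Let $y_1,\dots,y_n$ be the MinHash ordering. We first describe a simulation that knows the sets.

Draw $\omega$ and the coins of the $r$ probers. Run the probers in turn, one probe each per time step, and build a permutation $\pi$ along the way. When a name $z$ is probed for the first time by any prober, set $\pi(y_c)=z$, where $c$ is the least unused index. Answer a probe of $z$ by prober $i$ according to whether $\pi^{-1}(z)\in S_i$. At the end, assign the unprobed names in increasing order to the remaining $y_c$. The probers have thus been run on $\pi(S_1),\dots,\pi(S_r)$.

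Fix the seed and coins. The ordering can be recovered from $\pi$: run the probers on the sets $\pi(S_i)$, list the names in the order in which they were assigned, and apply $\pi^{-1}$. So the map from orderings to permutations is a bijection. Hence $\pi$ is uniform and independent of the seed and coins.

By Theorem 2, the original decoder answers acceptably for the permuted sets with probability at least $1-\varepsilon-r\delta$. Applying $\pi^{-1}$ gives an acceptable answer for the original sets.

The MinHash decoder runs this simulation with each $S_i$ replaced by its sample. It remains to show that no probe is likely to be answered differently. Let $a=|S_i|$. If $a\le k$, the sample is $S_i$. Otherwise put $q=\lceil4Kn/a\rceil\le5Kn/a$. By Lemma 4, except with probability $\delta$, prober $i$ stops within $q$ time steps. It then asks only about $y_1,\dots,y_{rq}$.

This prefix contains at most $5rK=k/4$ elements of $S_i$ in expectation. By (1), it contains $k$ or more with probability at most $(e/4)^k\le\delta$. When it contains fewer, they all lie in the sample. Summing over $i$ proves the theorem. ∎

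### 5.3 Estimating properties of the whole network

The factor $r$ in Theorem 5 is too large for tasks that use all $n$ embeddings. For history-independent embeddings it can be removed.

**Theorem 6.** *If a $d$-bit history-independent embedding solves a label-invariant task on networks with error $\varepsilon$, then bottom-$k$ MinHash with $k=8d\lceil\log(2nd/\delta)\rceil$ solves it with error $\varepsilon+\delta$.*

*Proof.* Fix the seed and its map $f$. By mergeability, $f(S)=f(S')$ implies $f(S\cup X)=f(S'\cup X)$ for every $X$. Say that $S$ *absorbs* $x$ if $f(S\cup\{x\})=f(S)$. It follows that supersets of $S$ then absorb $x$ too. It also follows that $S$ absorbs every element of $X$ if and only if $f(S\cup X)=f(S)$.

**Claim 7** (cf. [12], [13]). *Every set $W$ has a subset $C$, called a core, with $|C|\le d$ and $f(C)=f(W)$. Among $m$ independent uniform draws from $V$, the last fails to be absorbed by the others with probability at most $d/m$.*

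*Proof of the claim.* Take a minimal $C\subseteq W$ with $f(C)=f(W)$. Suppose that $C_1,C_2\subseteq C$ have the same value and $x\in C_1\setminus C_2$. Then $C_2\cup(C\setminus C_1)$ has value $f(C)$ and omits $x$, a contradiction. So $2^{|C|}\le2^d$.

For the second part, choose at most $d$ draws that form a core of the drawn set. Every other draw is absorbed by the rest, and the bound follows by symmetry. ∎

Let $m(x)$ be the least $m\ge0$ such that $m$ uniform draws absorb $x$ with probability at least $1/2$. List $V$ as $x_1,\dots,x_n$ in non-increasing order of $m(x)$. If $m=m(x_i)\ge1$, then $m-1$ draws fail to absorb each of $x_1,\dots,x_i$ with probability above $1/2$. By Claim 7, $i/2\le nd/m$. Thus
$$m(x_i)\le2dn/i. \tag{4}$$

Put $u=k/(8d)$, and let $S$ be a uniformly random set of size $a\ge k$. Let $\widehat S$ consist of the first $k$ elements of $S$ in this list, together with all elements of $V$ after the $k$-th of them. We show that
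$$\Pr[f(\widehat S)\ne f(S)]\le\delta/n. \tag{5}$$

Let $W=\{x_i:i>kn/(4a)\}$. By (4), every $x\in W$ has $m(x)\le\lfloor a/u\rfloor$. We may generate $S$ by making $a$ independent uniform draws and completing them to a uniform $a$-set. The draws contain $u$ disjoint groups of size $\lfloor a/u\rfloor$. So $S$ fails to absorb a given $x\in W$ with probability at most $2^{-u}$. Except with probability $d2^{-u}$, it absorbs all elements of a fixed core $C$ of $W$. In that case
$$f(S)=f(S\cup C)=f(S\cup W).$$

The mean of $|S\setminus W|$ is at most $k/4$. By (1), $|S\setminus W|<k$ except with probability $(e/4)^k\le2^{-u}$, and then $S\subseteq\widehat S\subseteq S\cup W$. When both events hold, $f(\widehat S)=f(S)$. Since $(d+1)2^{-u}\le\delta/n$, this proves (5).

The MinHash decoder draws the seed and defines $\pi(y_i)=x_i$. This permutation is uniform and independent of the seed. The sample of $v$ reveals the first $k$ elements of the uniformly random set $\pi(N(v))$, or the whole set if it has fewer than $k$ elements. By (5), the decoder recovers all embeddings of $\pi(G)$ except with probability $\delta$. It runs the original decoder and applies $\pi^{-1}$ to the answer. ∎

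### 5.4 Estimating higher-order proximities

We apply Theorem 2 to two tasks. In both, the decoder sees the embeddings of all nodes.

- $\mathrm{Prox}(\ell,T)$, for fixed $\ell\ge2$: given nodes $i,j$, decide whether they lie in different components or are joined by $T$ internally disjoint paths of length $\ell$. Here $H$ denotes the path with $\ell$ edges.
- $\mathrm{Detect}(H,T)$, for a fixed connected $H$ of minimum degree at least two: decide whether $G$ has no copy of $H$ or has $T$ vertex-disjoint copies.

Let $\tau$ be the vertex cover number of $H$. For the path, $\tau=\lceil\ell/2\rceil$.

**Theorem 8.** *There is a constant $c>0$, depending only on $H$, with the following property. Suppose $\psi\ge1/c$ and $T\psi\le cn$, and for $\mathrm{Prox}$ also $T\le c\psi$. The least $d$ for which a mergeable embedding solves the task with error $1/3$ satisfies*
$$\frac{c\,\psi}{T^{1/\tau}\log^2n}\ \le\ d\ \le\ \frac1c\Bigl(1+\frac{\psi}{T^{1/\tau}}\Bigr)\log n.$$

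*Proof of the upper bound.* Let $H$ have $h$ vertices. Put $p=\min\{1,(3/T)^{1/\tau}\}$ and $k=\lceil10h(h+p\psi)\rceil$. Use bottom-$k$ MinHash, and accept if the sampled edges contain the required path or pattern. This never accepts wrongly.

Generate the ordering from independent uniform priorities in $[0,1]$, and call a node *marked* if its priority is at most $p$. Choose a vertex cover of size $\tau$ in each of the $T$ copies. For a path it can be chosen to avoid both ends, so the covers are disjoint. With probability at least $1-e^{-3}$, some cover is fully marked.

Condition on which cover is the first such. Each node outside it is then marked with probability at most $p$. The vertices of its copy therefore have at most $h(h+p\psi)$ marked neighbors in total, in expectation. With probability at least $0.9$, each has at most $k$, and then every edge of the copy is sampled. Finally, $0.9(1-e^{-3})>2/3$. ∎

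*Proof of the lower bound.* Let $H$ have $\eta$ edges. Take $M=2^{\eta+7}T$ copies of its vertex set, called *gadgets*. They are disjoint, except that for $\mathrm{Prox}$ they share the ends $i,j$. Attach $\lceil\psi/2\rceil$ private leaves to every gadget vertex, and add isolated nodes to reach $n$ nodes.

Each gadget independently receives a random edge set $J\subseteq E(H)$. In the YES distribution, $J$ is uniform among the sets missing an even number of edges. In the NO distribution it is uniform among those missing an odd number. Finally, name the nodes by a uniform bijection $\lambda$ onto $V$. For small $c$, the construction fits in $n$ nodes and has degrees at most $\psi$.

In a NO instance every gadget misses an edge. For $\mathrm{Prox}$, this disconnects $i$ from $j$. For $\mathrm{Detect}$, there is no copy of $H$, since a copy cannot use a leaf and so would lie inside one gadget. In a YES instance, the number of complete gadgets is binomial with mean $256T$. By Chebyshev's inequality it is at least $T$ with probability at least $0.99$.

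Apply Theorem 2 with $\delta=1/(100n)$, so that $K=O(d\log^2n)$. Each name in $V$ has its own prober and coins, and we may assume that no prober probes its own name. Cut off the probers at gadget vertices after $q=\lceil8Kn/\psi\rceil$ probes. Given the name of such a vertex, its neighborhood is a uniform set of at least $\psi/2$ other names. By Lemma 4, the cutoff changes some output with probability at most $0.01$.

The decoder's acceptance probabilities under YES and NO thus still differ by at least $1/3-0.05>1/4$. If $18K>\psi$, the lower bound already holds. So assume $2q/n\le18K/\psi\le1$.

Say that an edge $uw$ of $H$ is *inspected* in a gadget if the prober at $u$ probes $\lambda(w)$, or the prober at $w$ probes $\lambda(u)$. The edge need not be present.

**Claim 9.** *Fix the seed, the coins, and the edge sets of all gadgets. Over $\lambda$, the probability that all $\eta$ edges of a given gadget are inspected is $O_H((2q/n)^\tau)$.*

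*Proof of the claim.* Condition on the names of the at most $h\psi$ outside neighbors of the gadget. If the gadget's own names are now exposed one by one, each is uniform over at least $n/2$ possibilities.

For each vertex $u$ of the gadget, list the $H$-neighbors whose names it probes, in the order it probes them. Call this family of lists the *trace*. There are $O_H(1)$ traces. Fix one in which every edge is inspected, and draw an arc from each $u$ to the members of its list.

Let $I$ contain one vertex from each strongly connected component with no incoming arc. Every vertex is reachable from $I$. Every edge of $H$ carries an arc, so $I$ is independent in $H$. Hence at least $\tau$ vertices lie outside $I$.

Expose the names of $I$ first. Then repeatedly take an exposed vertex $u$ and expose the remaining members of its list $w_1,w_2,\dots$ in order. Consider the moment when $w_a$ is exposed. The names of $u,w_1,\dots,w_{a-1}$ are known. Run the prober of $\lambda(u)$ on the names of the outside neighbors of $u$, together with the names of those $w_1,\dots,w_{a-1}$ that are adjacent to $u$. Let $Q$ be the set of at most $q$ names it probes.

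If the fixed trace occurs, the true run agrees with this one until it probes $\lambda(w_a)$. So the trace requires $\lambda(w_a)\in Q$. Since $Q$ is determined by the names already exposed, this has conditional probability at most $2q/n$. Multiply over the vertices outside $I$, and sum over traces. ∎

Now pass from YES to NO by changing the parity of one gadget at a time. Fix all randomness except the edge set $J$ of that gadget. The outputs of all probers are computed by a decision tree on the $\eta$ bits of $J$, which reads a bit when its edge is inspected. Any $\eta-1$ of these bits are uniform under either parity. So the outputs have the same law under both parities, unless some $J$ causes all edges to be inspected.

By Claim 9 and a union bound over $J$, each change alters the acceptance probability by $O_H((18K/\psi)^\tau)$. Therefore
$$1/4\le O_H\bigl(T\,(K/\psi)^\tau\bigr).$$
Since $K=O(d\log^2n)$, the lower bound follows. ∎

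Theorem 8 separates second-order proximity from all higher orders. Suppose two nodes are either disconnected or joined by $\Theta(\psi)$ disjoint paths of length $\ell$. Deciding whether $A^\ell_{ij}>0$ then takes $O(\log n)$ bits per node for $\ell=2$. It takes $\widetilde\Theta(\sqrt\psi)$ bits for $\ell=3,4$, and $\widetilde\Theta(\psi^{1-1/\lceil\ell/2\rceil})$ bits in general.

The theorem also bears on the global clustering coefficient, which [1] proposes as a target. An estimate within any multiplicative factor must tell $T$ triangles from none, and so needs $\widetilde\Omega(\psi/\sqrt T)$ bits per node.

## 6 Conclusion and open questions

An embedding that tolerates overlapping merges is, up to logarithmic factors, no more informative than a few rounds of neighbor sampling. Theorem 2 uses no structure on the universe, so it also applies to the incidence sets of a hypergraph and to summaries of a whole edge set.

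Three questions remain. First, for label-invariant tasks on the whole network, we removed the adaptivity only for history-independent embeddings. Does one round, with a separate ordering for each node, suffice for all mergeable embeddings? Second, what is the best trade-off between rounds and hits in Theorem 2? Third, our simulations control size but not running time. When the original procedures and decoder are efficient, can the simulation be made efficient too?
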